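# Internet Computing: How Many Audits Does a Pool with Byzantine Workers Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master sends a stream of tasks to workers from a pool. It can verify a result only by *auditing*, that is, by computing the task itself. Existing reputation-based mechanisms for eventual correctness audit a constant fraction of the tasks forever. We determine how much auditing keeps the expected total number of incorrect results bounded, when up to a known fraction $\beta<1$ of the pool is Byzantine and colluding and the other workers are correct. The answer depends on how tasks may be dispatched.

Suppose first that the correct workers are always available and the pool is large. If each task is sent once, privately, to at most $n$ workers, the optimal audit rate for $M\ge1$ expected errors is $\beta^{n(n+1)/2}M^{-n}$, up to a factor $(2n)^{O(n)}$. If a fixed number $n\ge3$ of workers may be asked one after another and $\beta>1/2$, then $\Theta(\log\log T)$ audits are necessary and sufficient for $T$ tasks.

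Finally, suppose that only the average replication is bounded, and that in every round a known fraction $\alpha$ of the $N$ workers is correct and available, on a schedule independent of the master's choices. Then the optimal number of audits is $\lfloor\beta/\alpha\rfloor\log^*\min\{N,T\}+O(1)$, and it is attained with $1+\varepsilon+o(1)$ replies per task.

## 1 Introduction

Volunteer computing and crowdsourcing platforms give a master access to far more computing power than it owns. The workers that supply this power may be offline, may return false results, and may do so in concert. The master can defend itself by replicating a task or by auditing it. Replication spends the workers' resources, which are plentiful. Auditing spends the master's own, so a mechanism that audits a fraction $p$ of the tasks can speed the master up by a factor of at most $1/p$.

Christoforou, Fernández Anta, Georgiou and Mosteiro [1], building on [2], ask for *eventual correctness* with minimal auditing: from some round on, the master should accept only correct results. Their master selects the $n$ most reputable workers from a pool of $N$, some of which may be unavailable. They prove eventual correctness, under an availability condition, when each worker is always right or always wrong. The auditing probability never falls below a positive constant. This leaves open whether such a floor is needed and what the minimum really is. It also leaves open what happens when workers first earn a good reputation and cheat later.

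Several tools against colluding workers are known. Sarmenta [3] combined spot-checks with blacklisting. Golle and Stubblebine [4] and Szajda, Lawson and Owen [5] randomize the number of replicas, so that a coalition cannot be sure that it holds them all. Goodrich [6] sends a duplicate only after the first reply has arrived. Saad and Saia [7] bound the total number of corrupted computations under a Byzantine minority, with a bound that grows with the number of faulty parties.

A Byzantine majority calls for some source of ground truth. Augustine et al. [8] tolerate any $\beta<1$ when outputs can be verified cheaply. Awasthi et al. [9] learn from a crowd with a fraction $\alpha$ of perfect labelers using $2/\alpha$ expert queries. Their other labelers are fixed functions, so a solved task can be reused to screen newcomers, a test that Byzantine workers would pass. Closest to our setting, Hofmeister et al. [10] and Rajesh, Karamchandani and Prabhakaran [11] give every task to $s+u$ workers, where $s$ bounds the total number of Byzantine workers. They show that $\lfloor s/u\rfloor$ computations by the master suffice, and are needed when there are enough tasks. In a pool, this means replicating every task more than $\beta N$ times.

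We ask for constant replication, and for a bound on the total number of errors that depends neither on the size of the pool nor on the length of the computation.

**Our contributions.** The master knows a bound $\beta$ on the fraction of Byzantine workers. The remaining workers are altruistic. The first two results assume that altruistic workers are always available.

- *One wave per task* (Theorem 3). Suppose that each task is sent to at most $n$ workers at once, and that the coalition does not see which altruistic workers were selected. In a large pool the floor of [1] is then unavoidable. For $M\ge1$ expected errors, its optimal value is $\beta^{n(n+1)/2}M^{-n}$, up to a factor $(2n)^{O(n)}$. A mechanism that always selects exactly $n$ workers, as that of [1] does, needs rate at least $\beta^n/(16M)$, whatever reputation it uses.

- *A bounded number of workers, asked in turn* (Theorems 4 and 5). The floor disappears. Three workers per task give a bounded expected number of errors with $O(\log\log T)$ audits in $T$ rounds, for every $\beta<1$. For $\beta>1/2$ and large pools, no fixed number of workers per task improves this order.

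- *Bounded average replication* (Theorems 6 and 7). Here availability may follow any schedule fixed in advance, provided that a known fraction $\alpha$ of the pool is altruistic and available in every round. With $1+\varepsilon+o(1)$ replies per task, the master makes $O(1/\varepsilon)$ errors in total and at most $\lfloor\beta/\alpha\rfloor\log^*\min\{N,T\}+1$ audits, all in expectation. The number of audits is optimal up to an additive constant, even among mechanisms allowed any constant average replication and $O(t^{0.99})$ errors by round $t$.

The factor $\lfloor\beta/\alpha\rfloor$ comes from the threshold rule and the symmetrization attack of [10, 11]; a similar pruning rule appears in [9]. To our knowledge, the quadratic exponent and the $\log\log$ and $\log^*$ bounds are new.

## 2 Model

***Master-Worker Framework.*** There is a master and a pool of $N$ workers. In each round $r=1,2,\dots$ the master has one task, with a unique correct result $v_r$. A round consists of *waves*. In a wave, the master sends the task to a set of workers and waits for their replies. A worker is asked at most once per round; if a mechanism names it again, its earlier response is reused.

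After the last wave the master may audit the current task, which reveals $v_r$. It then accepts a value, and makes an *error* if that value is not $v_r$. Replies and audits are its only information about the results. In [1] every round has one wave of exactly $n$ workers.

***Worker types.*** A set $B$ of at most $\beta N$ workers is *Byzantine*, where $0<\beta<1$. The others are *altruistic*, and return $v_r$ whenever they are asked and available. One adversary decides whether each Byzantine worker replies, and with what value. The malicious and rational workers of [1] both count as Byzantine.

The adversary knows the mechanism, the types, the availabilities and the correct results. It sees everything the master did in earlier waves and rounds. Of the current wave, it sees only which Byzantine workers were asked. Our upper bounds hold even if it is also told the master's initial random choices.

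***Worker unavailability.*** Let $U_r$ be the set of altruistic workers available in round $r$. We assume $|U_r|\ge\alpha N$ for all $r$, where $\alpha>0$ and $\alpha+\beta\le1$. The master knows $\alpha$ and $\beta$. Under *full availability*, every altruistic worker is always available and $\alpha=1-\beta$. Corollary 8 treats the stochastic availability of [1].

An *environment* consists of $B$, the sets $U_r$, the results $v_r$ and the adversary's strategy. It may be random, but it is chosen independently of the master's coins. Our lower bounds use only binary results, and assume that $\alpha N$ is an integer.

***Costs and Eventual Correctness.*** Let $\mathrm{Err}(T)$, $\mathrm{Aud}(T)$ and $\mathrm{Work}(T)$ be the numbers of errors, audits and replies in the first $T$ rounds. The *audit rate* of a mechanism is the supremum, over environments, of $\limsup_T \mathbb E\,\mathrm{Aud}(T)/T$.

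A mechanism is *$M$-reliable* if $\mathbb E\,\mathrm{Err}(\infty)\le M$ in every environment. This is a quantitative form of eventual correctness: it implies that, with probability 1, there is a round after which every accepted result is correct.

We write $\log$ for the logarithm in base 2. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. Then $\log^*x$ is the least $i$ with $\mathrm{tow}(i)\ge x$.

## 3 Reputation-based Mechanisms

Each mechanism starts by ordering the pool uniformly at random. We call this order *seniority*. In each round a senior worker, the *leader*, proposes a result, and other workers check it.

***One wave.*** A coalition that holds all $n$ copies of a task knows that only an audit can expose it. As in [4, 5], we therefore hide the number of copies. In addition, the selection probabilities decay along the seniority order, at the same rate as the probability that all more senior workers are Byzantine.

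> **Algorithm 1** (parameters $n$ and $M$). In each round:
>
> 1. Number the workers not yet excluded $0,1,2,\dots$ by seniority. Worker $0$ is the leader. Draw each worker $i\ge1$ independently with probability $q_i=\min\{1,(2n/M)\,i^2\beta^i\}$.
> 2. If at most $n-1$ workers are drawn, ask them and the leader. Otherwise there is an *overflow*: ask the leader and $n-1$ of the drawn workers, chosen uniformly.
> 3. If there is no overflow and all workers asked return the same value, accept it. Otherwise audit, accept $v_r$, and exclude every worker that was asked and did not return $v_r$.

***Three workers.*** An audit directly exposes at most three workers. To get more out of it, the master records who has disagreed with whom, as in dispute control [12]. When an audit shows that a checker lied, the master penalizes every member of its panel that has never disagreed with it. Audits are much rarer than comparisons, so an altruistic worker almost always disagrees with a liar before that liar is audited.

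For each $j\ge1$ let
$$L_j=2^{2^j},\qquad m_j=\lceil 6\alpha^{-2}\ln L_j\rceil .$$
*Panel* $j$ has $m_j$ *seats*. Each seat is filled by a uniformly random worker, independently of everything else. A panel need not be sampled until it is first used. Each panel has a graph on its seats, initially empty. Two seats are *compatible* if they are not adjacent; in particular, each seat is compatible with itself. Initially every seat is *live* and has no *strikes*. Silence is treated as a special incorrect value.

> **Algorithm 2.** In each round:
>
> 1. Ask the leader, the most senior worker not yet dismissed.
> 2. Choose panel $j$ with probability $2^{-j}$, and a uniformly random seat $u$ of it. If $u$ is live, ask it. If $u$ is not live or agrees with the leader, accept the leader's value and end the round.
> 3. Ask a uniformly random seat $u'$ of panel $j$.
> 4. With probability $1-1/L_j$, accept the leader's value. Otherwise audit and accept $v_r$. After an audit, dismiss the leader if it was wrong; and if $u$ was wrong, give one strike to every live seat compatible with $u$.
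> 5. If $u$ and $u'$ disagreed, add the edge $\{u,u'\}$.
> 6. While some live seat of panel $j$ has four strikes, or is compatible with at most $\alpha m_j/2$ live seats, retire that seat.

***Bounded average replication.*** Now the master can afford an occasional poll of a large jury. Define
$$k=\lfloor\beta/\alpha\rfloor,\qquad \gamma=\frac{(k+1)\alpha-\beta}{2k+4},\qquad \theta=\alpha-2\gamma .$$
Then $0<\gamma\le\alpha/4$ and $(k+1)\theta>\beta+\gamma$. Let $s_{j+1}=\lfloor e^{\gamma^2s_j/6}\rfloor$, where the integer $s_1=s_1(\gamma)$ is so large that, for all $j$,
$$e^{-\gamma^2s_1}\le 1/2,\qquad s_{j+1}\ge s_j/\gamma,\qquad s_j>\mathrm{tow}(j).\tag{1}$$
For the last condition, put $c=\gamma^2/12$. A large $s_1$ gives $cs_1\ge2$ and $cs_{j+1}\ge2^{cs_j}$, so $cs_j\ge\mathrm{tow}(j)$.

Let $j^*$ be the least $j$ with $s_j>\gamma N$. Time is divided into *epochs* $1,\dots,j^*$. Epoch 1 starts in round 1, epoch $j\ge2$ starts in round $s_j^3$, and epoch $j^*$ never ends. For $j<j^*$, the *jury* $J_j$ consists of the $s_j$ most senior workers. The last jury $J_{j^*}$ is the whole pool. With $J_0=\emptyset$, we have
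$$|J_{j-1}|\le\gamma|J_j|,\qquad |J_j|\le s_j/\gamma.\tag{2}$$

> **Algorithm 3** (parameter $\lambda>0$). In each round, let $J$ be the current jury. Excluded workers are never asked again.
>
> 1. Ask the jurors one at a time, by seniority, until one replies. It is the leader. Let $\ell\ge1$ be its position in the original order. If nobody replies, audit, accept $v_r$ and end the round.
> 2. Ask each juror not yet asked, independently, with probability $\min\{1,\lambda\ell^2/|J|\}$. If no reply contradicts the leader, accept its value and end the round.
> 3. Otherwise hold a *trial*: ask all remaining jurors. If exactly one value was returned by more than $\theta|J|$ jurors, accept it. If not, audit and accept $v_r$. Exclude every juror that returned a value other than the accepted one.

## 4 Analysis

We state the bounds for the three regimes and prove those for the second. *The remaining proofs are in the Appendix.* In proofs of upper bounds we fix $B$, the sets $U_r$ and the results.

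We use Hoeffding's inequality [13]. Consider $m$ variables in $\{0,1\}$ that are independent, or sampled without replacement from a fixed population. The probability that their sum exceeds its mean by at least $xm$ is at most $e^{-2x^2m}$, and the same holds below the mean. We also use two elementary facts.

**Observation 1.** *Suppose that each round may contain an* attempt*, and that, given the history up to an attempt, it is* caught *with probability at least $q$. Let $c$ be the expected number of caught attempts. Then the expected number of attempts is at most $c/q$, and that of uncaught attempts is at most $(1/q-1)c$.*

This follows by summing the corresponding inequalities for single rounds.

**Observation 2.** *Let $g$ be the number of Byzantine workers that are senior to every altruistic worker. Then $\Pr[g\ge i]\le\beta^i$, and so $\mathbb E\,g\le\beta/(1-\beta)$.*

Indeed, $g\ge i$ means that the first $i$ workers of a random order are all Byzantine.

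### 4.1 One wave

**Theorem 3.** *Assume full availability, $M\ge1$ and $N\ge2n^2/\beta$. Let $p^*$ be the infimum of the audit rates of $M$-reliable mechanisms that use one wave of at most $n$ workers per round. Then*
$$\beta^{n(n+1)/2}\Big(\frac1{48n^2M}\Big)^n\;\le\;p^*\;\le\;\beta^{n(n+1)/2}\Big(\frac{4n^3}{\alpha^3M}\Big)^n ,$$
*and Algorithm 1 achieves the upper bound. If such a mechanism always asks exactly $n$ workers, its audit rate is at least $\beta^n/(16M)$.*

Informally, a set of $j$ workers is entirely Byzantine with probability about $\beta^j$. Whenever it is selected, it must therefore face an additional worker or an audit with probability about $\beta^j/M$. At $j=n$ only the audit is left. The rate is the product of these probabilities over $j=1,\dots,n$.

### 4.2 A bounded number of workers, asked in turn

**Theorem 4.** *Assume full availability. Algorithm 2 asks at most three workers per task and is $M$-reliable for a constant $M$ that depends only on $\beta$. For every $N$ and every $T\ge2$,*
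$$\mathbb E\,\mathrm{Aud}(T)\le\frac8\alpha\log\log T+\frac\beta\alpha+2 .$$

*Proof.* **Audits.** In an audited round the leader and $u$ disagree, so at least one of them is wrong. Altruistic workers are never dismissed. Hence at most $g$ audits find the leader wrong, and $\mathbb E\,g\le\beta/\alpha$.

Consider an audit in panel $j$ that finds $u$ wrong. Since $u$ is live, Step 6 guarantees that more than $\alpha m_j/2$ strikes are given. No seat receives more than four strikes, so each panel has fewer than $8/\alpha$ such audits. At most $\log\log T$ panels have $L_j\le T$. The other panels together contribute at most $\sum_{L_j>T}T/L_j\le2$ expected audits in $T$ rounds. This proves the bound on audits.

**Panels rarely fail.** Call panel $j$ *intact* if it has more than $\alpha m_j/2$ altruistic seats and none of them has four strikes. Altruistic seats are always pairwise compatible. So, as long as the panel is intact, none of them can be the first to be retired, and they are all live. Say that a panel *fails* if at some time it is not intact.

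Condition on the seniority order. By Hoeffding's inequality, panel $j$ has at most $\alpha m_j/2$ altruistic seats with probability at most $e^{-\alpha^2m_j/2}\le L_j^{-3}$.

Fix an altruistic seat $w$ of panel $j$. Call a round *risky* if it reaches Step 3 in panel $j$ with a seat $u$ that is wrong and compatible with $w$. This is decided before $u'$ and the audit coin are drawn. In a risky round, $u'=w$ with probability $1/m_j$, and then $w$ gains a new edge. It can gain at most $m_j$ edges. By Observation 1, given the history up to the end of any round, the expected number of later risky rounds is at most $m_j^2$.

Seat $w$ receives a strike only when a risky round is audited. So, given any such history, it ever receives another strike with probability at most $m_j^2/L_j$. Applying this at the start and after each strike, $w$ receives four strikes with probability at most $(m_j^2/L_j)^4$. Therefore
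$$\Pr[\text{panel }j\text{ fails}\mid\text{seniority order}]\le L_j^{-3}+m_j^9L_j^{-4}\le C L_j^{-3},\tag{3}$$
where $C=1+\sup_j m_j^9/L_j$ is finite and depends only on $\alpha$. In particular, with probability 1 some panel never fails.

**Errors.** An error requires a wrong leader. Let $X_j$ count the rounds in which the leader is wrong and $j$ is the least index of a panel that is intact at the start of the round. In such a round, the leader is dismissed if panel $j$ is chosen, $u$ is altruistic and the master audits. Given the history up to the leader's reply, this has probability at least $2^{-j}(\alpha/2)/L_j$.

These rounds contain at most $g$ dismissals. For $j\ge2$ they occur only if panel $j-1$ fails. The order determines $g$, so Observations 1 and 2, inequality (3) and the identity $L_j=L_{j-1}^2$ give
$$\mathbb E X_1\le\frac{16\beta}{\alpha^2},\qquad \mathbb E X_j\le\frac{2^{j+1}L_j}{\alpha}\cdot\frac\beta\alpha\cdot\frac{C}{L_{j-1}^3}=\frac{2\beta C}{\alpha^2}\cdot\frac{2^j}{L_{j-1}}\quad(j\ge2).$$
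The sum over $j$ is finite and bounds the expected number of errors. ∎

Against a Byzantine majority, more workers per task do not change this order of growth. A coalition that lies in every unaudited round might have guessed which rounds would be audited. An audit near round $t$ makes this explanation less likely only by a factor of order $t$. The next audit must then come within a time polynomial in $t$.

**Theorem 5.** *Assume full availability and $\beta>1/2$. Consider an $M$-reliable mechanism that asks at most $n$ workers per task, in any number of waves. Let $K$ be an integer with $K\ge\max\{16M,\,(2\beta/(2\beta-1))^n\}$. There is an environment in which, for all $T\ge K$,*
$$\mathbb E\,\mathrm{Aud}(T)\ge\frac12\min\Big\{\lfloor\log_3\log_KT\rfloor,\ \Big\lfloor\frac{(2\beta-1)N}{2n}\Big\rfloor\Big\}.$$

*Proof.* Split the pool into sets $X$ and $Y$ of sizes $\alpha N$ and $\beta N$. In the *base* environment every result is 0, the workers of $X$ are altruistic, and those of $Y$ always reply 1. The execution is then a function of the master's coins. Let $\tau_i$ be the round of its $i$-th audit, or $\infty$ if there is none.

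Let $I$ be the minimum in the statement, and let $t_i=K^{3^i}$. For $1\le i\le I$, let $\Omega_i$ be the set of coins for which $\tau_h\le t_h$ for all $h<i$, but $\tau_i>t_i$. We bound $\Pr[\Omega_i]$ using an *alternative* environment.

Choose $\rho_h$ uniformly from $\{1,\dots,t_h\}$ for each $h<i$, and a uniformly random set $H\subseteq Y$ of size $\alpha N$, all independently. The result is 0 in rounds $\rho_1,\dots,\rho_{i-1}$ and 1 in all other rounds. The altruistic workers are those of $H$. The workers of $X$ always reply 0, and those of $Y\setminus H$ always reply 1. Exactly $\beta N$ workers are Byzantine.

Fix coins in $\Omega_i$. Say that the alternative *matches* if $\rho_h=\tau_h$ for all $h<i$, and $H$ contains no worker that the base execution asks in these rounds. At most $n(i-1)\le(\beta-\alpha)N/2$ workers must be avoided. Given that the previous ones are avoided, each is avoided with probability at least $(\beta-\alpha)/(2\beta)=(2\beta-1)/(2\beta)$. So a match has probability at least $1/\Lambda_i$, where
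$$\Lambda_i=K^{i-1}\prod_{h<i}t_h=K^{\,i-1+(3^i-3)/2}\le t_iK^{-i}.$$

When the alternative matches, the master sees the same replies and audit results in both environments up to round $t_i$. It therefore accepts the same values. The correct results differ in each of the $t_i-i+1\ge t_i/2$ unaudited rounds, so each of these is an error in at least one environment. Averaging over the coins and using $M$-reliability in both environments, we get
$$\Pr[\Omega_i]\cdot t_i/2\le M+\Lambda_iM\le2\Lambda_iM .$$
Hence $\Pr[\Omega_i]\le4MK^{-i}$, and $\sum_i\Pr[\Omega_i]\le8M/K\le1/2$. If $I\ge1$, then with probability at least $1/2$ the base execution has $\tau_I\le t_I\le T$. ∎

### 4.3 Bounded average replication

We now allow partial availability. Recall that $k=\lfloor\beta/\alpha\rfloor$.

**Theorem 6.** *There is a constant $C$, depending only on $\alpha$ and $\beta$, with the following property. For every $\varepsilon\in(0,1]$, Algorithm 3 with a suitable $\lambda$ is $(C/\varepsilon)$-reliable, and for all $N,T\ge2$,*
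$$\mathbb E\,\mathrm{Aud}(T)\le k\log^*\min\{N,T\}+1,\qquad \mathbb E\,\mathrm{Work}(T)\le(1+\varepsilon)T+CT^{2/3}.$$
*The expected number of requests in $T$ rounds, answered or not, is at most $CT$.*

An audit removes roughly an $\alpha$ fraction of a representative jury, so $k$ audits per jury suffice. A jury of size $s$ becomes affordable at a time polynomial in $s$, and can be trusted for a time exponential in $s$. This accounts for the $\log^*$. Errors do not accumulate over the epochs, because seniority and exclusions carry over and junior leaders are checked more heavily.

**Theorem 7.** *Let $k\ge1$, $C\ge1$ and $0<\eta\le1$. Suppose that a mechanism satisfies $\mathbb E\,\mathrm{Err}(t)\le Ct^{1-\eta}$ and $\mathbb E\,\mathrm{Work}(t)\le Ct$ for all $t$ and all environments. Then for every $T$ there is an environment in which*
$$\mathbb E\,\mathrm{Aud}(T)\ge k\log^*\min\{N,T\}-C',$$
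*where $C'$ depends only on $\alpha,\beta,C,\eta$. If $\alpha+\beta=1$, the same holds with all environments restricted to full availability.*

The reason is that by round $t$ the master has heard from only $O(t)$ workers. With probability $2^{-O(t)}$ they are all Byzantine. It cannot ignore dissent from newcomers for longer than $2^{O(t)}$ rounds, and the adversary can produce $k$ separate groups of dissenters each time.

**Corollary 8.** *Suppose, as in [1], that each altruistic worker $i$ is available in each round independently with probability $d_i$, and that $\sum_i d_i\ge(\alpha+\zeta)N$ for some $\zeta>0$, the sum being over altruistic workers. Then the bounds of Theorem 6 on errors and audits hold for the first $T$ rounds with an additional term $T^2e^{-2\zeta^2N}$. The bounds on work and requests hold with $N$ times this term.*

Some term that grows with $T$ is unavoidable here. As observed in [1], if every $d_i<1$, then in each round there is a positive probability that no altruistic worker replies.

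***Discussion.*** In the setting of Theorems 3 and 4, the need for a positive auditing probability comes from sending all copies of a task at once. Asking three workers in turn already reduces the number of audits from linear to doubly logarithmic. With occasional large polls, the expected number of audits over an infinite computation is at most $k\log^*N+1$. The $\log^*$ is the price of keeping the work linear from the start. A master willing to spend $N^2$ extra replies can use the whole pool as its only jury, and then needs at most $k$ audits.

The results have limits. The constants are large and we have not optimized them. A positive fraction of the pool must be altruistic, and we make no use of incentives for rational workers. The Byzantine set and the availability schedule cannot react to the master's choices. Theorem 3 leaves a gap of $(2n)^{O(n)}$. For workers asked in turn, we have not determined the optimum when $n=2$ or when $\beta\le1/2$.

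## Appendix: Omitted Proofs

### Proof of Theorem 3

Write $W^r$ for the set of workers asked in round $r$.

**Upper bound.** Let $h$ be the most senior altruistic worker. It is never excluded, and its number in Step 1 starts at $g$ and never increases. There are no errors while this number is 0.

Consider a round in which the number of $h$ is $i\ge1$, and condition on the past. Call the round *exposed* if there is an overflow or $W^r$ contains an altruistic worker. Fix a possible value $S$ of $W^r\cap B$, and let $S'$ be $S$ without the leader. Let $P$ be the probability that the set of drawn workers other than $h$ is exactly $S'$.

The round is unexposed with $W^r\cap B=S$ exactly when the drawn set is $S'$. This has probability $(1-q_i)P$. The drawn set is $S'\cup\{h\}$ with probability $q_iP$, and then the round is exposed. In that case $W^r\cap B=S$ holds surely if $|S|<n$, and with probability $1/n$ if $|S|=n$. So, given what the adversary sees, the ratio of the probabilities of unexposed and exposed is at most $n(1-q_i)/q_i$.

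An error requires a wrong leader in an unexposed round. A wrong leader in an exposed round is excluded, which lowers the number of $h$. For each $i$ this happens at most once, and only if $g\ge i$. By Observations 1 and 2,
$$\mathbb E\,\mathrm{Err}(\infty)\le\sum_{i\ge1}\beta^i\,\frac{n(1-q_i)}{q_i}\le\sum_{i\ge1}\frac M{2i^2}\le M .$$

Every audit without an overflow excludes a Byzantine worker, so there are at most $\beta N$ of these. An overflow requires that some workers $i_1<\dots<i_n$ are all drawn. Write $i_a=a+d_a$ with $d_a\ge0$, so that $i_a\le a(1+d_a)$. The probability of an overflow is at most
$$\Big(\frac{2n}M\Big)^n(n!)^2\beta^{n(n+1)/2}\Big(\sum_{d\ge0}(1+d)^2\beta^d\Big)^n .$$
The sum equals $(1+\beta)/\alpha^3\le2/\alpha^3$, and $n!\le n^n$. This gives the upper bound.

**Lower bound.** Fix an $M$-reliable mechanism. In the *truthful execution*, the results are independent uniform bits and all workers reply correctly. Call a round *plain* if $W^r\ne\emptyset$, there is no audit, and the master accepts the value returned. Conditionally on the record of earlier rounds (requests, replies, audits and accepted values), define
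$$\pi_r=\Pr[\text{not plain}],\qquad x_r(S)=\Pr[W^r=S,\ \text{plain}],\qquad y_r(S)=\Pr[W^r\supseteq S]-x_r(S).$$
A round that is neither plain nor audited is an error with probability at least $1/2$. Hence
$$\sum_{r\le T}\mathbb E\,\pi_r\le\mathbb E\,\mathrm{Aud}(T)+2M.\tag{4}$$

*Claim. Fix $1\le j\le n$ and $\delta>0$. Call a set $S$ of size $j$* weak *in round $r$ if $y_r(S)\le\delta x_r(S)$. Let $Y=\sum_r\sum_{S\text{ weak}}x_r(S)$. Then $\Pr[Y=\infty]\le2\delta M/\beta^j$.*

To prove the claim, let $B$ be a uniformly random set of $\beta N$ workers, independent of the truthful execution. It contains a given set of size $j$ with probability
$$b\ge\beta^j\big(1-n/(\beta N)\big)^j\ge\beta^j/2 .$$
Let $z_r$ be the sum of $x_r(S)$ over the weak sets $S\subseteq B$, and let $Z=\sum_rz_r$. Fix an execution with $Y=\infty$. The ratio of the partial sums of $Z$ and $Y$ lies in $[0,1]$, has mean $b$ over $B$, and tends to 0 whenever $Z<\infty$. By bounded convergence, $Z=\infty$ with conditional probability at least $b$. Thus
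$$\Pr[Z=\infty]\ge b\,\Pr[Y=\infty].$$

Call round $r$ a *target* if $W^r\cap B$ is weak. A target is a *success* if it is plain and $W^r\subseteq B$, and a *failure* otherwise. Given the record and $B$, a success has probability $z_r$, and a failure has probability at most $\delta z_r$. Let $\sigma$ be the round of the first failure.

Consider the adversary that replies $1-v_r$ in target rounds up to the first failure, and replies correctly otherwise. Put $v'_r=1-v_r$ in the rounds in which it lies, and $v'_r=v_r$ in the others. Whether it lies in round $r$ is independent of $v_r$. So the $v'_r$ are independent uniform bits, independent of $B$ and of the master's coins. Until the first failure, the master sees exactly the truthful execution with results $v'_r$, and every success is an error. Therefore
$$\mathbb E\sum_{r\le\sigma}z_r\le M,\qquad \Pr[\sigma<\infty]\le\delta\,\mathbb E\sum_{r\le\sigma}z_r\le\delta M .$$
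By the first inequality, $Z=\infty$ almost surely implies $\sigma<\infty$. So $b\Pr[Y=\infty]\le\delta M$, which proves the claim.

Apply the claim for each $j$ with $\delta_j=\beta^j/(4nM)$. Let $w_r$ be the sum of $x_r(S)$ over the weak sets of all sizes. By a union bound, $\sum_rw_r<\infty$ with probability at least $1/2$.

Fix a round and its record, and drop the index $r$. Define
$$F_j=\mathbb E\binom{|W|}{j}=\sum_{|S|=j}\big(x(S)+y(S)\big).$$
Since $\binom mj\le(j+1)\binom m{j+1}$ for $m>j$, we have $\sum_{|S|=j}y(S)\le(j+1)F_{j+1}+\pi$. A set of size $j$ that is not weak has $x(S)\le y(S)/\delta_j$. As $\delta_j\le1$, it follows that
$$F_j\le w+\frac2{\delta_j}\big((j+1)F_{j+1}+\pi\big).$$
Put $G_j=F_j+\pi+w$. Then $G_j\le3(j+1)G_{j+1}/\delta_j$. Moreover $G_1\ge1$, because $W\neq\emptyset$ in a plain round, and $G_{n+1}=\pi+w$. Multiplying these inequalities, we obtain in every round
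$$1\le K(\pi_r+w_r),\qquad K=(24n^2M)^n\beta^{-n(n+1)/2}.$$
So, with probability at least $1/2$, we have $\liminf_T\frac1T\sum_{r\le T}\pi_r\ge1/K$. By Fatou's lemma and (4), the audit rate is at least $1/(2K)$. This gives the stated lower bound.

If the mechanism always asks exactly $n$ workers, apply the claim only to $j=n$, with $\delta=\beta^n/(4M)$. Again $\sum_r w_r<\infty$ with probability at least $1/2$. Now $\sum_{|S|=n}y_r(S)=\pi_r$, so $1-\pi_r\le w_r+\pi_r/\delta$. The same argument applies with $K=2/\delta$, and gives rate at least $\beta^n/(16M)$. ∎

### Proof of Theorem 6

Call epoch $j$ *good* if $|B\cap J_j|\le(\beta+\gamma)|J_j|$, and $|U_r\cap J_j|>(\alpha-\gamma)|J_j|$ in each of its rounds. Otherwise it is *bad*. This depends only on the seniority order. The last epoch is always good.

An epoch $j<j^*$ has fewer than $s_{j+1}^3$ rounds, and $s_{j+1}^6\le e^{\gamma^2s_j}$. By Hoeffding's inequality,
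$$\Pr[\text{epoch }j\text{ is bad}]\le s_{j+1}^3e^{-2\gamma^2s_j}\le s_{j+1}^{-3}e^{-\gamma^2s_j}.\tag{5}$$
By (1), the terms $e^{-\gamma^2s_j}$ start at no more than $1/2$ and at least halve at each step. So the expected total number of rounds in bad epochs is at most 1.

**Audits.** Consider a good epoch with jury $J=J_j$. The workers excluded before it lie in $J_{j-1}$. By (2), as long as no altruistic worker is excluded during the epoch, every round has more than $\theta|J|$ available altruistic jurors that are not excluded. Then Step 1 finds a leader, and in any trial more than $\theta|J|$ jurors return $v_r$. So the trial accepts $v_r$ and excludes only Byzantine workers. By induction, all of this holds throughout the epoch.

An audit in this epoch thus requires an incorrect value returned by more than $\theta|J|$ jurors, who are all excluded afterwards. Since $(k+1)\theta>\beta+\gamma$, there are at most $k$ audits.

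If epoch $j\ge2$ has started by round $T$, then $\mathrm{tow}(j)<s_j\le T$ and $\mathrm{tow}(j-1)<s_{j-1}\le N$. So at most $\log^*\min\{N,T\}$ epochs have started. Adding the rounds of bad epochs proves the bound on audits.

**Errors.** Condition on the order. Suppose that in a good epoch the worker at position $\ell$ is the leader and is wrong. None of the more than $\theta|J|$ jurors counted above has been asked yet. Step 2 misses all of them with probability at most $e^{-\theta\lambda\ell^2}$. Otherwise there is a trial, the master accepts $v_r$, and this worker is excluded for good.

By Observation 1, this worker causes at most $1/(e^{\theta\lambda\ell^2}-1)\le1/(\theta\lambda\ell^2)$ expected errors over all good epochs. Summing over $\ell$ and adding the rounds of bad epochs gives
$$\mathbb E\,\mathrm{Err}(\infty)\le1+\frac2{\theta\lambda}.\tag{6}$$

**Work.** Let $P_r$ be the position of the leader in round $r$, or $|J|$ if there is none. Suppose that $P_r>2x$ for an integer $x\ge1$. Then either no worker at positions $x+1,\dots,2x$ belongs to $U_r$, or an altruistic worker at one of these positions has been excluded. The second case requires a bad epoch $j$ with $s_j>x$. By (5),
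$$\Pr[P_r>2x]\le(1-\alpha)^x+2e^{-\gamma^2x}.$$
Hence $\mathbb E P_r\le\mathbb E P_r^2\le C_0$, for a constant $C_0$ that depends only on $\alpha$ and $\beta$.

Set $\lambda=\varepsilon/C_0$. In expectation, Steps 1 and 2 use at most $1+\varepsilon$ replies and $C_0+\varepsilon$ requests per round. The bound (6) becomes $O(1/\varepsilon)$.

Every trial involves two different replies, so it excludes a juror. The trials of epoch $j$ therefore use at most $|J_j|^2\le s_j^2/\gamma^2$ requests. The $s_j$ at least double, and epoch $j\ge2$ starts in round $s_j^3$. So all trials up to round $T$ use at most $2\gamma^{-2}\max\{s_1^2,T^{2/3}\}$ requests. ∎

### Proof of Theorem 7

Let $a=\alpha N$, and fix a set $A$ of $(k+1)a\le N$ workers. Workers outside $A$ never reply. We regard them as altruistic and unavailable or, if $\alpha+\beta=1$, as Byzantine. In every environment below, $A$ has $a$ altruistic workers, which are always available, and $ka\le\beta N$ Byzantine workers. All workers of $A$ reply when asked.

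Let $t_1$ be a large integer depending on $\alpha,k,C,\eta$. Put $D_i=2^{t_i^3}$ and $t_{i+1}=t_i+kD_i$. *Phase* $i$ consists of rounds $t_i+1,\dots,t_{i+1}$. It is divided into consecutive *windows* $(i,1),\dots,(i,k)$, each of $D_i$ rounds.

Let $z_i=4t_i^4/\alpha$, and let $I$ be the number of phases $i$ with $z_{i+1}\le\min\{N,T\}$. For large $t_1$ we have $z_{i+1}\le2^{z_i}$. Hence
$$I\ge\log^*\min\{N,T\}-\log^*z_1-1 .$$
It suffices to force $k(I-1)$ expected audits in the first $I$ phases, and we may assume $I\ge1$.

**The base environment.** All results are 0. The altruistic workers of $A$ form a uniformly random subset of size $a$. Each worker of $A$ has a *role* $c=(c_1,\dots,c_I)$. Altruistic workers have the zero role. Byzantine workers have independent uniform roles in $\{1,\dots,k\}^I$. A worker replies 1 during window $(i,j)$ if $c_i=j$, and replies 0 at all other times.

Let $Q$ be the distribution of the role of one worker. Note that $Q(c_i=j)=1/(k+1)$. We fix a window $(i,j)$ with $i\le I$, and show that it very likely contains an audit.

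**The alternative environment.** The result is 1 during window $(i,j)$ and 0 otherwise. The altruistic workers of $A$ are again a uniformly random subset of size $a$. A worker receives a role when it is first asked:

- A Byzantine worker first asked by round $t_i$ draws its role from $Q$.
- A Byzantine worker first asked later draws it from $Q$ conditioned on $c_i\ne j$.
- An altruistic worker first asked later is assigned, for the analysis only, a role drawn from $Q$ conditioned on $c_i=j$.

Until the end of the window, Byzantine workers reply as their roles prescribe in the base environment. Afterwards they reply correctly. Until the end of the window, the altruistic workers of the third item also reply as their roles prescribe, simply by being correct. We will consider only executions in which no altruistic worker of $A$ is asked by round $t_i$.

**Comparing the two.** Fix the master's coins. A *script* is the list of the roles of the workers of $A$ asked up to the end of the window. The workers are listed in order of first request, with ties broken by identifier. The script determines the base execution up to that time.

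Let $s=t_i^2$ and $m=t_{i+1}^2$, so that $4m^2\le a$. Call a script *quiet* if its base execution has no audit in the window, asks at most $s$ workers of $A$ by round $t_i$, and asks at most $m$ by the end of the window.

Reveal a quiet script one worker at a time. In both environments, the types of the workers not yet revealed are uniformly arranged. So the probability that the next worker is altruistic lies between $(a-m)/|A|$ and $a/(|A|-m)$. The probability that it is Byzantine lies between $(ka-m)/|A|$ and $ka/(|A|-m)$. Put $\kappa=1-m/a$, and let $c$ be the next role in the script. Then:

- In the base environment, the next worker has role $c$ with probability at most $Q(c)/\kappa$.
- In the alternative, up to round $t_i$, it is Byzantine with role $c$ with probability at least $\kappa\frac k{k+1}Q(c)\ge\kappa Q(c)/2$.
- In the alternative, after round $t_i$, it has role $c$ with probability at least $\kappa Q(c)$.

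Consider the event, in the alternative, that this script occurs and all workers of $A$ asked by round $t_i$ are Byzantine. Its probability is at least $2^{-s}\kappa^{2m}\ge2^{-s-1}$ times the probability of the script in the base environment. On this event, the master sees the same replies and audit results as in the base execution, up to the end of the window. So each of the $D_i$ rounds of the window is an error in at least one of the two executions.

These events are disjoint for distinct scripts. Sum over the quiet scripts, average over the coins, and apply the error bound in both environments. We obtain
$$D_i\,\Pr_{\rm base}[\text{quiet}]\le(1+2^{s+1})\,C\,t_{i+1}^{1-\eta}.$$
Since $t_{i+1}\le(k+1)D_i$, for large $t_1$ this gives
$$\Pr_{\rm base}[\text{quiet}]\le4C(k+1)\,2^{t_i^2-\eta t_i^3}\le1/t_i .$$

By the work bound and Markov's inequality, each of the limits $s$ and $m$ is exceeded with probability at most $C/t_i$. So, in the base environment, window $(i,j)$ has no audit with probability at most $(2C+1)/t_i$. For large $t_1$ we have $\sum_i(2C+1)/t_i\le1$. Summing over the $kI$ windows gives $\mathbb E\,\mathrm{Aud}(T)\ge k(I-1)$. ∎

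### Proof of Corollary 8

By Hoeffding's inequality, a round has $|U_r|<\alpha N$ with probability at most $e^{-2\zeta^2N}$. In every such round, replace $U_r$ by the set of all altruistic workers. Theorem 6 applies to the modified environment. The two executions agree for $T$ rounds except with probability at most $Te^{-2\zeta^2N}$. In $T$ rounds there are at most $T$ errors, $T$ audits and $NT$ requests, and the bounds follow. ∎
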